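# A short proof of the strong consistency of least squares orthonormal series estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Delecroix and Protopopescu gave conditions under which a least squares orthonormal series estimator of a regression function converges almost surely, in $L^2$ and uniformly, on an expanding sequence of sets. We derive both conclusions from one scalar inequality and one elementary strong law, which is proved in full. The argument needs neither matrix analysis nor Cramér's condition on the errors. It also yields the $L^2$ statement without the uniform approximation hypothesis that the original proof uses. Two examples show that the method covers wavelet bases, and that the $L^2$ statement fails for nonintegrable responses.

**Keywords:** Nonparametric regression, series estimators, least squares, strong consistency, triangular arrays.

## 1 Introduction

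Consider independent copies $(X_k,Y_k)$, $k\ge1$, of a pair $(X,Y)$, where $X$ has density $f$ on $\mathcal X\subset\mathbb R^d$ and $Y$ is real. The function to be estimated is $g(x)=\mathbf E(Y\mid X=x)$. As this definition presupposes, $\mathbf E|Y|<\infty$. A series estimator fits to the data a linear combination of known functions, whose number grows with the sample size.

Newey [12] bounded the mean square and uniform errors of such estimators in probability. Lugosi and Zeger [10] obtained almost sure convergence in the $L^2$-norm of the design distribution, with a constraint on the coefficients.

More recent work relies on inequalities for random matrices. Cohen, Davenport and Leviatan [4] used the matrix Chernoff bound to control the expected error of a truncated estimator. Belloni, Chernozhukov, Chetverikov and Kato [1] and Chen and Christensen [3] reached optimal uniform rates in probability. Maran and Szepesvári [11] gave finite sample uniform bounds for sub-Gaussian errors.

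Our subject is the almost sure consistency theorem of Delecroix and Protopopescu [5]. Their estimator is neither constrained nor truncated, and $f$ need not be bounded away from zero. They assume instead:

**H0** $\mathcal X$ is the union of bounded sets $K_1\subset K_2\subset\cdots$ such that $g\in L^2(K_n)$ and $\alpha_n=\inf_{K_n}f>0$ for every $n$.

For each $n$, take an orthonormal basis $(e_j^n)_{j\ge1}$ of $L^2(K_n)$, extended by zero outside $K_n$. Given positive integers $q(n)$ increasing to infinity, put

$$\widehat g_n=\sum_{j=1}^{q(n)}\widehat c_j^{\,n}e_j^n,\qquad (\widehat c_j^{\,n})_j\in\arg\min_{\theta}\sum_{k=1}^n\Big[Y_k-\sum_{j=1}^{q(n)}\theta_je_j^n(X_k)\Big]^2 .$$

Any minimizer may be chosen, and "increasing" is always meant in the wide sense. The error is measured by the $L^2$-norm $\|\cdot\|_{n,2}$ and the sup-norm $\|\cdot\|_{n,\infty}$ on $K_n$.

The proof in [5], the only one we know of, has three separate parts. The empirical Gram matrix is inverted by means of eigenvalue perturbation and two lemmas resting on another paper. The noise is treated by Bernstein's inequality. The remainder of the expansion of $g$ is treated by a trace bound and Hoeffding's inequality. The estimates must then be repeated for the sup-norm. The matrix Chernoff bound of [4] would shorten the first part, at the price of a deeper theorem, and would leave the other two to be done.

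We bound the $\ell^1$ error of the coefficients, which dominates both norms. The normal equations reduce it to finitely many sample means, and a single application of a strong law handles them all. The only theorem quoted is the classical strong law of large numbers.

The individual devices have precedents. Bounding a quadratic form by its largest entry and an $\ell^1$-norm is standard for the Lasso (van de Geer and Bühlmann [13]). Our Lemma 1 is a form of the principle that, when variances are moderate, only a single large term can spoil a strong law (Erdős [6], Fuk and Nagaev [8], Hu, Szynal and Volodin [9]). Its proof adapts Catoni's [2] replacement of exponentials by quadratic factors. Lemma 2 uses a geometric subsequence and monotonicity, as in Etemadi [7].

Section 2 states the theorem of [5] and deduces it from a stronger result on the coefficients. Section 3 gives two examples and Section 4 concludes. The result on the coefficients is proved in the Appendix.

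## 2 General consistency results

Write $U=Y-g(X)$, $U_k=Y_k-g(X_k)$ and $\sigma^2(x)=\mathbf E(U^2\mid X=x)$. The coefficients of $g$, its partial sum and the remainder are

$$c_j^n=\int_{K_n}g\,e_j^n,\qquad g_n=\sum_{j=1}^{q(n)}c_j^ne_j^n,\qquad r_n=g\mathbf I_{K_n}-g_n .$$

Set $\rho_n=\|r_n\|_{n,2}$, so that $\rho_n^2=\sum_{j>q(n)}(c_j^n)^2$. The other assumptions of [5] are:

**H1** $f\le C_1$ on $\mathcal X$, for some constant $C_1$.

**H2** $\bar\sigma^2=\sup_{\mathcal X}\sigma^2$ is finite.

**H3** $|e_j^n|\le\omega_n$ for all $j\le q(n)$, where $(\omega_n)$ is an increasing sequence.

**H4** For some constant $C_2$ and all $p\ge3$, $\mathbf E(|U|^p\mid X)\le C_2^{p-2}\,p!\,\mathbf E(U^2\mid X)$.

We shall use the two positive increasing sequences

$$a_n=\frac{q(n)\,\omega_n}{\alpha_n},\qquad b_n=a_n\omega_n .$$

Since $\alpha_n\le C_1$, we have

$$\omega_n\le C_1a_n,\qquad q(n)\le C_1a_n/\omega_1 . \tag{1}$$

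In this notation, Theorem 1 of [5] reads as follows.

**Theorem 1** a) *Assume* **H0** *to* **H4**, *together with*

(i) $a_n\rho_n\to0$,

(ii) $\sum_n\exp(-\gamma n/a_n^4)<\infty$ *for every* $\gamma>0$.

*Then* $\|\widehat g_n-g\|_{n,2}\to0$ *almost surely.*

b) *If in addition*

(iii) $\|r_n\|_{n,\infty}\to0$,

*then* $\|\widehat g_n-g\|_{n,\infty}\to0$ *almost surely.*

We obtain both parts from one statement, in which **H4** plays no role.

**Theorem 2** *Assume* **H0** *to* **H3**, *condition* (i), *and*

(ii′) $a_n^2=\mathcal O(n^{3/4})$ *and* $b_n=o(n^{1/2})$.

*Then* $s_n=\sum_{j=1}^{q(n)}|\widehat c_j^{\,n}-c_j^n|$ *satisfies* $\omega_ns_n\to0$ *almost surely.*

The proof is given in the Appendix.

**Proof of Theorem 1.** The terms of the series in (ii) tend to zero, so $a_n^2=o(n^{1/2})$. By (1), $b_n\le C_1a_n^2$, and (ii′) holds. Theorem 2 gives $\omega_ns_n\to0$ almost surely, and hence $s_n\to0$. Also $\rho_n\to0$ by (i). The two assertions now follow from

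$$\|\widehat g_n-g\|_{n,2}\le s_n+\rho_n,\qquad \|\widehat g_n-g\|_{n,\infty}\le\omega_ns_n+\|r_n\|_{n,\infty}.\qquad\blacksquare$$

Although part a) does not assume (iii), its proof in [5] invokes (iii) when applying Hoeffding's inequality. Here part a) is proved as stated, with $r_n$ possibly unbounded.

## 3 Scope of the results: two examples

Nothing in this section is needed for Theorems 1 and 2.

**Example 1: Wavelet bases**

The wavelet theorem of [5] has a weaker growth condition than (ii), and receives a separate proof there. Condition (ii′) is wide enough to include it.

**Corollary 1** *Assume* **H0** *to* **H3** *with* $\omega_n=C\sqrt{q(n)}$. *If* $q(n)^3\rho_n^2/\alpha_n^2\to0$ *and* $q(n)/\alpha_n=o(n^{1/4})$, *then* $\|\widehat g_n-g\|_{n,2}\to0$ *almost surely. Under* (iii), *the same holds for* $\|\widehat g_n-g\|_{n,\infty}$.

**Proof.** The first condition is (i). The second gives (ii′), because $a_n^2\le C^2C_1(q(n)/\alpha_n)^3$ and $b_n\le C^2C_1(q(n)/\alpha_n)^2$. Conclude as for Theorem 1. ∎

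Our proofs use $q(n)$ only as an upper bound on the number of functions retained. For wavelets up to level $J$ we may therefore take $q(n)$ proportional to $2^{dJ}$. Granting the estimates on the basis and on the remainder recorded in [5], the hypotheses of [5, Theorem 2] then imply those of Corollary 1.

**Example 2: A nonintegrable response**

One might define $g(x)$ as the mean of the conditional law of $Y$, without requiring $\mathbf E|Y|<\infty$. Under (iii), all our conclusions remain valid in this wider setting (see the remark after Lemma 2). Without (iii), integrability cannot be dropped.

**Proposition 1** *There is a model with* $Y=g(X)$ *and* $\mathbf E|Y|=\infty$ *in which* **H0** *to* **H4**, (i) *and* (ii) *hold, but* $\limsup_n\|\widehat g_n-g\|_{n,2}>0$ *almost surely.*

The construction is at the end of the Appendix.

## 4 Conclusion

The consistency theorem of [5] follows from the normal equations, a bound on second moments, and the fact that no single residual is too large. Cramér's condition can be removed from its hypotheses. In place of the summability in (ii), it suffices that $q(n)\omega_n/\alpha_n=o(n^{1/4})$. We have not tried to optimize the growth conditions or to obtain rates.

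## 5 Appendix

Put $Z_k=(X_k,Y_k)$. For a function $h$ of $(x,y)$, write

$$\mathbf Ph=\mathbf Eh(Z_1),\qquad \mathbf P_nh=\frac1n\sum_{k=1}^nh(Z_k).$$

Define the residual $W_n(x,y)=y-g(x)+r_n(x)$. It equals $y-g_n(x)$ when $x\in K_n$.

The first lemma is the strong law. The second will verify its hypothesis on the largest term.

**Lemma 1** *For each* $n$, *let* $\mathcal H_n$ *be a nonrandom set of* $\mathcal O(n)$ *measurable functions. Suppose that*

$$\max_{h\in\mathcal H_n}\mathbf Ph^2=\mathcal O(n^{3/4})\qquad\text{and}\qquad\max_{h\in\mathcal H_n}\max_{k\le n}|h(Z_k)|=o(n)\quad\text{a.s.}$$

*Then* $\max_{h\in\mathcal H_n}|\mathbf P_nh-\mathbf Ph|\to0$ *almost surely.*

**Proof.** Replacing each $h$ by the two functions $\pm(h-\mathbf Ph)$ preserves the hypotheses. We may thus assume $\mathbf Ph=0$ and bound $\mathbf P_nh$ from above only. Fix an integer $t\ge1$ and set

$$\xi_k=\frac{t\ln n}{n}\,h(Z_k),\qquad \Pi_n(h)=\prod_{k=1}^n\big(1+\xi_k+n^{1/8}\xi_k^2\big).$$

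The factors are positive and independent. Hence, uniformly in $h$,

$$\mathbf E\,\Pi_n(h)=\big(1+n^{1/8}\mathbf E\xi_1^2\big)^n\le\exp\big(t^2n^{-7/8}(\ln n)^2\,\mathbf Ph^2\big)=\mathcal O(1).$$

So $\sum_nn^{-3}\sum_{h\in\mathcal H_n}\Pi_n(h)$ has finite expectation. Almost surely, then, $\max_h\Pi_n(h)\le n^3$ for all large $n$.

By the second hypothesis, almost surely $\max_{h,k}e^{|\xi_k|}\le n^{1/8}$ for all large $n$. Taylor's inequality $e^x\le1+x+e^{|x|}x^2$ then gives, for every $h\in\mathcal H_n$,

$$n^{t\,\mathbf P_nh}=\prod_{k=1}^ne^{\xi_k}\le\Pi_n(h)\le n^3 .$$

Thus $\limsup_n\max_h\mathbf P_nh\le3/t$ almost surely, and $t$ is arbitrary. ∎

**Lemma 2** *Under the hypotheses of Theorem 2,* $b_n\max_{k\le n}|W_n(Z_k)|=o(n)$ *almost surely.*

**Proof.** By the classical strong law, $\max_{k\le n}U_k^2\le\sum_{k\le n}U_k^2=\mathcal O(n)$ almost surely, so $b_n\max_{k\le n}|U_k|=o(n)$. It remains to show that $R_n=o(n)$, where

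$$R_n=b_n\max_{k\le n}|r_n(X_k)|.$$

We compare $R_n$ with the increasing sequence $G_n=b_n\max_{k\le n}|(g\mathbf I_{K_n})(X_k)|$. Since $|c_j^n|\le\omega_n\int_{K_n}|g|\le\omega_n\mathbf E|Y|/\alpha_n$ for $j\le q(n)$, we have $|g_n|\le b_n\mathbf E|Y|$. Therefore

$$|R_n-G_n|\le b_n^2\,\mathbf E|Y|=o(n). \tag{2}$$

Bound the maximum in $R_n^2$ by a sum. Using (i), and $\omega_n^2\le C_1b_n$ from (1), we get

$$\mathbf E(R_n/n)^2\le\frac{C_1b_n^2\rho_n^2}{n}=\frac{C_1\omega_n^2(a_n\rho_n)^2}{n}=o(n^{-1/2}).$$

This is summable over the powers of two, so $R_{2^m}=o(2^m)$ almost surely. By (2), $G_{2^m}=o(2^m)$. Monotonicity gives $G_n=o(n)$, and (2) again gives $R_n=o(n)$. ∎

*Remark.* The integrability of $Y$ is used only for (2). Under (iii) that step is unnecessary, since $R_n\le b_n\|r_n\|_{n,\infty}=o(n)$.

**Proof of Theorem 2.** Write $q=q(n)$ and $e_j=e_j^n$. Let $\mathcal H_n$ consist of the functions

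$$\frac q{\alpha_n}\,e_ie_j\qquad\text{and}\qquad a_ne_jW_n\qquad(1\le i,j\le q).$$

We check the hypotheses of Lemma 1.

- By (1) and (ii′), there are $\mathcal O(a_n^2)=\mathcal O(n)$ functions.
- We have $\mathbf Pe_j^2\le C_1$ and $\mathbf E(W_n^2\mid X)=\sigma^2(X)+r_n^2(X)$. The second moments are thus at most $C_1a_n^2$ and $C_1a_n^2(\bar\sigma^2+\omega_n^2\rho_n^2)$ respectively. Both are $\mathcal O(n^{3/4})$, since $\omega_n\rho_n\to0$ by (1) and (i).
- The absolute values are at most $b_n$ and $b_n|W_n|$ respectively. Their maxima over the sample are $o(n)$ almost surely, by (ii′) and Lemma 2.

Moreover, $a_n|\mathbf P(e_jW_n)|=a_n|\mathbf P(e_jr_n)|\le C_1a_n\rho_n\to0$ by the Cauchy–Schwarz inequality. Lemma 1 therefore shows that, almost surely,

$$\varepsilon_n=\frac q{\alpha_n}\max_{i,j}|(\mathbf P_n-\mathbf P)(e_ie_j)|\to0,\qquad \eta_n=a_n\max_j|\mathbf P_n(e_jW_n)|\to0 .$$

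Now let $u=\widehat g_n-g_n=\sum_j(\widehat c_j^{\,n}-c_j^n)e_j$. Every minimizer satisfies the normal equations $\mathbf P_n(e_ju)=\mathbf P_n(e_jW_n)$, $j\le q$, so $\mathbf P_nu^2=\mathbf P_n(uW_n)$. By the Cauchy–Schwarz inequality and **H0**,

$$s_n^2\le q\|u\|_{n,2}^2\le\frac q{\alpha_n}\mathbf Pu^2=\frac q{\alpha_n}\Big[(\mathbf P-\mathbf P_n)u^2+\mathbf P_n(uW_n)\Big]\le\varepsilon_ns_n^2+\frac{\eta_n}{\omega_n}s_n .$$

As soon as $\varepsilon_n\le1/2$, this gives $\omega_ns_n\le2\eta_n$, which tends to zero. ∎

**Proof of Proposition 1.** Let $X$ be uniform on $(0,3]$ and $Y=g(X)$, with $g(x)=x^{-5/2}\mathbf I_{(0,1]}(x)$. For $n\ge2$ take $K_n=[n^{-1/3},3]$ and $q(n)=\lceil(\ln n)^{1/4}\rceil$. Choose disjoint intervals $S_n\subset(1,2)$ of lengths $|S_n|=1/(n^2\ln n)$; these lengths sum to less than 1. Put

$$\varphi_n=g\mathbf I_{K_n}+n^{5/6}\mathbf I_{S_n},\qquad \nu_n=\|\varphi_n\|_{n,2}\sim\tfrac12n^{2/3}.$$

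Let $e_1^n=\varphi_n/\nu_n$ and $e_j^n(x)=\sqrt2\sin(\pi jx)\mathbf I_{[2,3]}(x)$ for $2\le j\le q(n)$. Complete these functions to an orthonormal basis.

Assumptions **H0** to **H4** hold with $\alpha_n=1/3$ and $\omega_n=Cn^{1/6}$. Since $\rho_n^2\le\|g-\varphi_n\|_{n,2}^2=n^{-1/3}/\ln n$ and $a_n^2=\mathcal O(n^{1/3}\sqrt{\ln n})$, conditions (i) and (ii) hold too.

Lemma 1 gives $\mathbf P_n(e_1^n)^2\to1/3$ almost surely. We also have $e_1^ne_j^n=0$ for $2\le j\le q(n)$, and

$$e_1^ng=\nu_n(e_1^n)^2-\frac{n^{5/3}}{\nu_n}\mathbf I_{S_n}.$$

The definition of $c_1^n$ and the first normal equation thus yield, for large $n$,

$$c_1^n-\widehat c_1^{\,n}=\frac{n^{5/3}}{\nu_n}\left(\frac{\mathbf P_n\mathbf I_{S_n}}{\mathbf P_n(e_1^n)^2}-|S_n|\right),\qquad\frac{n^{5/3}}{\nu_n}\sim2n. \tag{3}$$

The events $\{X_k\in\bigcup_{n\ge k}S_n\}$, $k\ge2$, are independent, and their probabilities sum to $\frac13\sum_n(n-1)|S_n|=\infty$. By the second Borel–Cantelli lemma, almost surely $\mathbf P_n\mathbf I_{S_n}\ge1/n$ for infinitely many $n$. Hence (3) gives

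$$\limsup_n\|\widehat g_n-g\|_{n,2}\ge\limsup_n|c_1^n-\widehat c_1^{\,n}|\ge6\quad\text{a.s.}\qquad\blacksquare$$
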